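# Cubic regularization with hindsight: lower bounds for every choice of the parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** On convex and star-convex functions with Lipschitz continuous Hessian, the cubically regularized Newton method converges as $O(1/N^2)$. We ask how much can be gained if its parameters are chosen with full knowledge of the objective. For every horizon $N$ we construct explicit functions of $O(N)$ variables that are hard for all admissible choices at once. On star-convex functions, the exponent $2$ cannot be improved. On convex functions, exact regularized Newton steps with sufficient decrease cannot guarantee a rate better than $N^{-11/4}$, up to a logarithmic factor. Hence no line search or randomization gives them the rate $N^{-3}$ of the accelerated scheme. The exponent in this bound becomes $8/3$ under a gradient-based acceptance test, and $3$ if the iterates only have to stay in the initial level set. We do not claim that the three convex exponents are sharp.

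**Key words.** Newton method – Cubic regularization – Trust-region methods – Line search – Lower complexity bounds

## 1. Introduction

*Motivation.* Let the Hessian of a function $f$ be Lipschitz continuous with constant $L$. Nesterov and Polyak [19] studied the method that minimizes, at each iteration, the quadratic Taylor polynomial of $f$ plus the term $\frac{M_k}{6}\|h\|^3$. For star-convex functions, and in particular for convex ones, they proved that

$$f(x_k)-f^*\le O\left(\frac{LD^3}{k^2}\right),\tag{1.1}$$

where $D$ bounds the diameter of the initial level set. They also suggested decreasing $M_k$ when possible, so that the method can make longer steps. However, estimate (1.1) uses only the bound $M_k\le 2L$ and shows no benefit from such steps. How large can this benefit be?

Several earlier results bear on this question.

- *Acceleration.* On convex functions, schemes with momentum converge as $k^{-3}$ [18] and even as $k^{-7/2}$ [16, 13, 5]. Yet in the logistic regression experiments of [5], adaptive Newton steps without momentum outperformed the accelerated schemes.
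- *Long steps.* The gradient method can be accelerated by the choice of step sizes alone [2]. For step sizes fixed in advance, the limits of this effect were established in [14, 21, 12]. There the hard function is built for a given schedule.
- *Lower bounds for second-order methods.* The bound $k^{-7/2}$ of [3] concerns all deterministic second-order methods, so it cannot distinguish those with and without momentum. The examples in [7] address regularization, trust-region and line-search methods, but they are non-convex and depend on the method.

As far as we know, these results leave open whether a good choice of $M_k$ could bring the basic method up to the optimal rate.

In this paper we show that it cannot. We allow the entire sequence of parameters to be selected after the function is known, and we count only the accepted steps. The bounds therefore cover adaptive rules, randomized rules, and searches with any number of trial points.

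For star-convex functions, (1.1) remains sharp in this setting. For convex functions we prove the lower bound

$$f(x_N)-f^*\ \ge\ \frac{c\,LD^3}{N^{11/4}\ln^{3/2}N}.$$

It also applies to exact Levenberg–Marquardt, trust-region and damped Newton steps that satisfy a sufficient decrease condition.

Our starting point is the maximum of shifted coordinates used by Nemirovsky and Yudin [17]. Its smoothed versions appear in [11, 1, 10], and revealing one coordinate per iteration is a standard argument (see [4]). The additional observation is that a smoothed maximum is *affine along one fixed direction*. The Hessian cannot shorten the step along this direction. If we put a cubic wall there, the acceptance test forces a large regularization parameter, which slows down all other variables too.

*Contents.* Section 2 describes the methods under consideration. Section 3 treats star-convex and gradient-dominated functions. Section 4 contains the convex construction and the main theorems. In Section 5 we compare them with known rates and list the remaining gaps.

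*Notation.* We use the standard inner product $\langle\cdot,\cdot\rangle$, the Euclidean norm for vectors and the spectral norm for matrices. We write $a_+=\max\{a,0\}$, $f^*=\min f$, and $\mathbf 1$ for the vector of ones. The initial level set is $\{x: f(x)\le f(x_0)\}$. The letters $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

## 2. Regularized Newton trajectories

All our functions are defined on the whole space and satisfy

$$\|f''(x)-f''(y)\|\le L\|x-y\|\quad\forall x,y.\tag{2.1}$$

For $M>0$, put

$$\bar f_M(x)=\min_h\Big[f(x)+\langle f'(x),h\rangle+\tfrac12\langle f''(x)h,h\rangle+\tfrac M6\|h\|^3\Big].\tag{2.2}$$

We consider the scheme of [19] with the bounds on $M_k$ removed.

> **Cubic regularization with free parameters** (2.3)
>
> At iteration $k\ge0$, choose any $M_k>0$ and a global minimizer $h_k$ in (2.2), for $x=x_k$ and $M=M_k$, such that $f(x_k+h_k)\le\bar f_{M_k}(x_k)$. Set $x_{k+1}=x_k+h_k$.

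We need the following facts from [19] (see (2.5), (2.7) and the proof of Lemma 4 there). They do not require convexity.

**Proposition 1.** *Let $h$ be a global minimizer in (2.2) and $\lambda=\frac M2\|h\|$. Then*

$$(f''(x)+\lambda I)h=-f'(x),\qquad f''(x)+\lambda I\succeq0,\tag{2.4}$$

$$f(x)-\bar f_M(x)=\tfrac12\langle f'(x),-h\rangle+\tfrac\lambda6\|h\|^2.\tag{2.5}$$

By (2.4), both terms on the right-hand side of (2.5) are non-negative.

Our convex examples are strongly convex, and for them we admit a wider family of steps.

**Definition 1.** *A sequence $x_0,\dots,x_N$ is a* Newton trajectory *of a strongly convex function $f$ if its steps $h_k=x_{k+1}-x_k$ satisfy*

$$(f''(x_k)+\lambda_kI)h_k=-\alpha_kf'(x_k),\qquad\lambda_k\ge0,\quad 0<\alpha_k\le2.\tag{2.6}$$

*For $\eta\in[0,1]$, it is called $\eta$-admissible if*

$$f(x_k)+\eta\sum_{l=0}^{k-1}\langle f'(x_l),-h_l\rangle\le f(x_0),\qquad k=1,\dots,N.\tag{2.7}$$

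All terms of the sum are non-negative. Thus (2.7) keeps the trajectory in the initial level set, and for $\eta=0$ it requires nothing else. For $\eta>0$ it follows from the Armijo condition

$$f(x_k)-f(x_{k+1})\ge\eta\langle f'(x_k),-h_k\rangle.$$

*Example 1. Cubic regularization.* By Proposition 1, every run of (2.3) is $\frac12$-admissible.

*Example 2. Ratio tests.* Exact trust-region steps [8] and exact steps of adaptive cubic regularization [6] satisfy (2.6) with $\alpha_k=1$. Their predicted decrease is at least $\frac12\langle f'(x_k),-h_k\rangle$. If an accepted step must achieve a fraction $\eta_1$ of this prediction, the accepted points form an $\frac{\eta_1}2$-admissible trajectory.

*Example 3. Simple decrease.* Every monotone Newton trajectory is $0$-admissible. This includes exact minimization of $f(x_{k+1})$ over the parameters in (2.6).

Finally, replacing $f(x)$ by $Af(Bx)$ with $A,B>0$ preserves these classes of trajectories. It also preserves the ratios $(f(x_k)-f^*)/(LD^3)$ and $LD/\gamma$, where $\gamma$ is the parameter of strong convexity. Hence it suffices to construct examples for one convenient pair $L,D$.

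## 3. Non-convex problem classes

Recall that a function with a unique minimizer $x^*$ is *star-convex* if

$$f(\theta x^*+(1-\theta)x)\le\theta f^*+(1-\theta)f(x)\qquad\forall x,\ \forall\theta\in[0,1].$$

It is *gradient dominated* of degree $p$ on a set if $f(x)-f^*\le\tau_f\|f'(x)\|^p$ there. These classes allow negative curvature, which by (2.4) prevents $\lambda$ from being small. It is enough to supply a new direction of negative curvature for each iteration.

**Theorem 1.** *Let $N\ge1$ and $T=16N$. There exist a star-convex function $f$ on $R^{N+1}$, with $x^*=0$ and $f^*=0$, and a point $x_0$ with the following properties.*

1. *Condition (2.1) holds with an absolute constant $L$, and $f(x_0)\le2T$.*
2. *For all $x$ we have $\frac1T\|x\|^2\le f(x)\le\frac T4\|f'(x)\|^2$. If $\|x\|\le2T$, then also $f(x)\le T\|f'(x)\|$.*
3. *Every run of (2.3) satisfies $f(x_k)\ge\frac T4$ for all $k\le N$.*

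*Proof.* Define a function of two variables by

$$G(s,u)=s^3\Big(1-\frac{u^2}{s^2}\Big)_+^4\quad(s>0),\qquad G(s,u)=0\quad(s\le0).$$

It is non-negative, positively homogeneous of degree three, and of class $C^3$ outside the origin. Its third derivatives are therefore bounded, and its Hessian is Lipschitz continuous with some constant $L_G$.

For $x=(t,y)\in R\times R^N$, let

$$f(x)=\frac{\|x\|^2}T+\sum_{j=1}^N\Big(1+\frac jN\Big)G\Big(\frac tT,y_j\Big),\qquad x_0=(T,0).$$

Then $f(x_0)\le T+2N\le2T$. For any direction $h=(\sigma,v)$,

$$|\langle(f''(x)-f''(\tilde x))h,h\rangle|\le2L_G\|x-\tilde x\|\sum_{j=1}^N\Big(\frac{\sigma^2}{T^2}+v_j^2\Big)\le2L_G\|x-\tilde x\|\,\|h\|^2.$$

This proves Item 1.

The function $f$ is a sum of non-negative homogeneous functions of degrees two and three. Hence it is star-convex, and

$$2f(x)\le\langle f'(x),x\rangle\le\|f'(x)\|\,\|x\|.$$

Since $\|x\|^2\le Tf(x)$, Item 2 follows.

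We now show by induction that, for $k\le N$, at most $k$ of the coordinates $y_j$ of $x_k$ are non-zero, and

$$\sum_{l<k}\|h_l\|^2\le2(f(x_0)-f(x_k)),\qquad\|x_k-x_0\|\le\frac T2.\tag{3.1}$$

Suppose this holds for some $k<N$. Then $t_k\ge T/2$, and at least one $y_j$ is zero. For every such $j$, the corresponding partial derivative vanishes. The corresponding row of $f''(x_k)$ has only the diagonal entry

$$\mu_j=\frac2T-8\Big(1+\frac jN\Big)\frac{t_k}T\le-3.$$

Thus (2.4) gives $\lambda\ge3$, and this coordinate can move only if $\lambda=-\mu_j$. The numbers $\mu_j$ are distinct, so at most one zero coordinate moves.

By (2.5), $f(x_k)-f(x_{k+1})\ge\frac12\|h_k\|^2$, which gives the first inequality in (3.1) for $k+1$. Consequently,

$$\|x_{k+1}-x_0\|^2\le N\cdot4T=T^2/4,$$

and the induction is complete. Finally, (3.1) gives $f(x_k)\ge\|x_k\|^2/T\ge T/4$. □

The level set of this function has diameter $O(T)$, so Item 3 matches (1.1) at $k=N$. In the same way, the example matches the rate $O(L\tau_f^3/k^2)$ of [19, Theorem 6]. It also matches the dependence on $(f(x_0)-f^*)^{1/4}$ in the first phases of [19, Theorems 5 and 7].

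## 4. Convex functions

Negative curvature is no longer available, and we have to obstruct long steps through the acceptance test.

### 4.1. A smooth maximum

Let $n\ge1$, and let $q$ be an integer with $q\ge4$ and $q\ge1+2\ln(n+1)$. For $w=(w_0,\dots,w_n)$, define

$$S(w)=\min_{\tau\in R}\Big[\tau+\frac1q\sum_{j=0}^n(w_j-\tau)_+^q\Big].$$

Up to normalization, this is the smoothing of the maximum by Tsallis entropy (see, for example, [20]). Its advantage for us is that small arguments have no influence at all.

**Lemma 1.** *The function $S$ is convex and of class $C^3$. Moreover:*

1. *$S'(w)\ge0$, $\langle S'(w),\mathbf 1\rangle=1$ and $S''(w)\mathbf 1=0$.*
2. *If $w_j\le\max_lw_l-1$, then the $j$th entry of $S'(w)$ and the $j$th row of $S''(w)$ vanish.*
3. *The Hessian of $S$ is Lipschitz continuous with constant $22q^2$.*

*Proof.* Partial minimization preserves convexity. The minimizer $\tau=\tau(w)$ is the unique solution of

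$$\sum_jr_j^{q-1}=1,\qquad r_j=(w_j-\tau)_+.\tag{4.1}$$

By the implicit function theorem, $\tau$ is of class $C^2$. Since $\partial_jS=r_j^{q-1}$, we obtain $S\in C^3$ and Item 1. All $r_j$ are at most one, so $\tau\ge\max_lw_l-1$. Under the condition of Item 2 we thus have $r_j=0$, and $r_j^{q-1}$ vanishes together with its gradient.

Let $\dot\tau$ be the derivative of $\tau$ along a direction $h$. Differentiating (4.1) gives

$$\sum_jr_j^{q-2}(h_j-\dot\tau)=0.$$

In particular, $|\dot\tau|\le\|h\|$. Using this identity twice, we get

$$D^2S(w)[h]^2=(q-1)\sum_jr_j^{q-2}(h_j-\dot\tau)^2,$$

$$D^3S(w)[h]^3=(q-1)(q-2)\sum_jr_j^{q-3}(h_j-\dot\tau)^3.$$

By Hölder's inequality and (4.1), $\sum_jr_j^{q-3}\le(n+1)^{2/(q-1)}\le e$. Hence $|D^3S(w)[h]^3|\le8eq^2\|h\|^3$. Item 3 follows, because the norm of a symmetric trilinear form on a Euclidean space is attained on the diagonal. □

### 4.2. The hard function

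Fix $N\ge2$ and put $q=4+\lceil2\ln(N+1)\rceil$. The construction has two free parameters, an integer $n$ and a number $\rho>0$, subject to

$$1\le n\le N,\qquad12N\rho^2\le n^2.\tag{4.2}$$

They determine

$$m=\Big\lceil\frac{2N}n\Big\rceil,\quad\delta=5q\sqrt\rho,\quad Z=4n\delta,\quad W=\frac{8nZ}\rho,\quad T=(m+1)W,\quad\gamma=\frac1{2T}.$$

Note that $2N\le mn\le3N$. Therefore

$$4m\rho^2\le n,\qquad\gamma nZ\le\frac\rho{16},\qquad T\le\frac{16\,mnZ}\rho\le\frac{48NZ}\rho.\tag{4.3}$$

Put $a_0=n^{-1/2}$ and $a_1=\dots=a_n=1$. Then

$$\sum_{j=0}^na_j^{-p}\le2n\qquad(0\le p\le2).\tag{4.4}$$

For $z=(z_0,\dots,z_n)$, define

$$P_j(z)=a_jz_j-j\delta,\qquad\Psi(z)=\rho\delta\,S\Big(\frac{P(z)}\delta\Big),\qquad V(z)=\frac16\sum_{j=0}^n\Big(-z_j-\frac Z{a_j}\Big)_+^3.$$

We call the terms of $V$ the *walls*. The variable $x=(t,z^1,\dots,z^m)$ consists of a scalar $t$ and $m$ *blocks* $z^i\in R^{n+1}$. The hard function and its starting point are

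$$\boxed{\,f(x)=\frac\gamma2\|x\|^2-t+\sum_{i=1}^m\big[\Psi(z^i)+V(z^i)\big]\,}\tag{4.5}$$

$$x_0:\qquad t=0,\qquad z^i=\Big(\frac{a_0\rho\,iW}{1-\gamma\,iW},\,0,\dots,0\Big).$$

The dimension is at most $6N+1$.

Informally, $t$ is a clock that the method must advance from $0$ to $T$. Block $i$ acts as a brake in the window $iW\le t<(i+1)W$. Before this window, only its coordinate $z_0$ moves. Inside the window, a weighted sum of its coordinates falls at a rate tied to the clock, while at most one new coordinate starts moving per iteration. To cross the window in at most $n$ iterations, the method must therefore drive some coordinates deep into their walls.

Call a coordinate $j$ *inactive* at $z$ if $P_j(z)\le\max_lP_l(z)-\delta$. By Lemma 1, the corresponding entry of $\Psi'(z)$ and row of $\Psi''(z)$ then vanish. With $v=(1/a_0,\dots,1/a_n)$, the same lemma gives

$$\Psi'(z)\ge0,\qquad\|\Psi'(z)\|\le\rho,\qquad\langle\Psi'(z),v\rangle=\rho,\qquad\Psi''(z)v=0.\tag{4.6}$$

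**Lemma 2.** *The function (4.5) is strongly convex with parameter $\gamma$ and satisfies (2.1) with $L=2$. We have*

$$\|f'(x_0)\|^2\le2,\qquad f(x_0)-f^*\le2T,$$

*and the diameter of the initial level set is at most $D=6T$. Every point $x$ with $t\le T$ satisfies*

$$f(x)-f^*\ge\frac T4=\frac{LD^3}{1728\,T^2}.\tag{4.7}$$

*Proof.* The Hessians of $\Psi$ and $V$ have Lipschitz constants at most $22q^2\rho/\delta^2\le1$ and $1$. Since $f''$ is block diagonal, we can take $L=2$.

At $x_0$, the walls vanish and all coordinates $j\ge1$ are inactive. The gradient of $f$ in block $i$ has the single non-zero entry $a_0\rho/(1-\gamma iW)\le2a_0\rho$. Thus

$$\|f'(x_0)\|^2\le1+4m\rho^2/n\le2.$$

Strong convexity gives $f(x_0)-f^*\le\|f'(x_0)\|^2/(2\gamma)\le2T$, and $\|x-x^*\|^2\le8T^2$ on the level set.

Finally, $t$ enters $f$ only through $\frac\gamma2t^2-t$, which is minimized at $t=2T$. Hence $f(x)-f^*\ge\frac\gamma2(2T-t)^2$, and (4.7) follows. □

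### 4.3. The cost of crossing a window

Consider any Newton trajectory of (4.5) from $x_0$. No acceptance test is assumed in this subsection. Put $b_k=\alpha_k/(\gamma+\lambda_k)$. The equation for $t$ in (2.6) gives

$$t_{k+1}-t_k=b_k(1-\gamma t_k),\qquad1-\gamma t_{k+1}=(1-\gamma b_k)(1-\gamma t_k).\tag{4.8}$$

Write $z(k)$ for the value of a given block at iteration $k$. Its coordinate $j$ *retires* at the first iteration $l$ with $a_jz_j(l)<-Z$. Its *depth* is

$$d_j=-z_j(l)-\frac Z{a_j}>0.$$

The coordinate is *live* before iteration $l$. It is *retired* from iteration $l$ on, whatever its later values are.

**Lemma 3.** *Suppose that $t_k\ge T$ for some $k\le N$. Then more than $m/2$ blocks contain a set $J$ of retired coordinates such that*

$$\sum_{j\in J}\frac{d_j}{a_j}\ge2nZ,\tag{4.9}$$

*and $d_j\le2\rho b_k$ whenever $j\in J$ retires at iteration $k+1$.*

*Proof.* For $i=1,\dots,m+1$, let $k_i$ be the first index with $t_k\ge iW$. By (4.8), for $k<k_{m+1}$ we have

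$$\tfrac12<1-\gamma t_k\le1,\qquad0\le t_{k+1}-t_k\le b_k.\tag{4.10}$$

If $k+1<k_{m+1}$, then also $\gamma b_k<1$.

Since $k_{m+1}-k_1<N\le mn/2$, more than $m/2$ indices $i\le m$ satisfy $k_{i+1}-k_i\le n$. Fix such an index, put $s=iW$, and consider block $i$.

*Step 1: before the window.* We claim that

$$z(k)=\Big(a_0\rho\,\frac{s-t_k}{1-\gamma s},\,0,\dots,0\Big),\qquad k\le k_i.\tag{4.11}$$

This is true for $k=0$. If it holds for some $k<k_i$, then $z_0(k)>0$, the walls vanish, and all coordinates $j\ge1$ are inactive. By (4.6), $\Psi'=(a_0\rho,0,\dots,0)$ and $\Psi''=0$. Thus only $z_0$ changes, and its increment is

$$-b_k\big(a_0\rho+\gamma z_0(k)\big)=-a_0\rho\,\frac{t_{k+1}-t_k}{1-\gamma s}.$$

This proves (4.11). By (4.10), the increment has absolute value at most $2\rho b_k$.

*Step 2: inside the window, retired coordinates are inactive.* We prove the following two statements by induction for $k=k_i+r<k_{i+1}$:

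- (a) $z_j(k)=0$ for all $j>r$;
- (b) $a_jz_j(k)\le-Z(1-\gamma t_k)$ for every retired coordinate $j$.

For $r=0$ they follow from (4.11), since no coordinate retires before iteration $k_i$.

Suppose they hold at iteration $k$. As $r<n$, statement (a) gives

$$\max_lP_l(z(k))\ge P_{r+1}(z(k))=-(r+1)\delta\ge-n\delta.$$

The coordinates $j>r+1$ are therefore inactive. They are equal to zero, so by (2.6) they do not move. This proves (a) for the next iteration.

By (b) and (4.10), each retired coordinate has $P_j\le-Z/2\le-(n+1)\delta$. It is therefore inactive too, and its equation in (2.6) is scalar. Write

$$-z_j(k)=\zeta+u,\qquad\zeta=\min\{-z_j(k),\,Z/a_j\},\qquad u\ge0.$$

If $k+1<k_{i+1}$, then $\gamma b_k<1$, that is, $\alpha_k\gamma<\gamma+\lambda_k$. Together with $\alpha_k\le2$, this gives

$$z_j(k+1)-z_j(k)=\frac{\alpha_k\left(\frac12u^2+\gamma u+\gamma\zeta\right)}{u+\gamma+\lambda_k}\le u+\gamma b_k\zeta.$$

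Hence $-z_j(k+1)\ge(1-\gamma b_k)\zeta$, and (b) is preserved by (4.8). A coordinate that retires at iteration $k+1$ satisfies (b) by definition.

*Step 3: a weighted sum follows the clock.* At iteration $k$, define

$$R_k=\sum_{j\text{ retired}}\frac{d_j}{a_j},\qquad\Sigma_k=\sum_{j\text{ live}}\frac{z_j(k)}{a_j}-\sum_{j\text{ retired}}\frac Z{a_j^2}-R_k.$$

Thus $\Sigma_k$ is the sum of all $z_j/a_j$, with each retired coordinate frozen at its value at retirement. Since live coordinates satisfy $a_jz_j\ge-Z$, inequality (4.4) gives

$$\Sigma_k\ge-2nZ-R_k.\tag{4.12}$$

Let $k_i\le k<k_{i+1}$, and let $\tilde v$ be the vector $v$ with its retired entries replaced by zeros. By Step 2 and (4.6), $\langle\Psi',\tilde v\rangle=\rho$ and $\Psi''\tilde v=0$. The walls of the live coordinates have zero first and second derivatives. Multiplying the equations (2.6) for this block by $\tilde v$, we obtain

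$$\Sigma_{k+1}-\Sigma_k=-b_k\Big(\rho+\gamma\sum_{j\text{ live}}\frac{z_j(k)}{a_j}\Big)\le-b_k(\rho-2\gamma nZ)\le-\frac\rho2(t_{k+1}-t_k).$$

Here we used (4.3) and (4.10). By (4.11), $\Sigma_{k_i}\le-\rho(t_{k_i}-s)$. Therefore

$$\Sigma_k\le-\frac\rho2(t_k-s),\qquad k_i\le k\le k_{i+1}.\tag{4.13}$$

At $k=k_{i+1}$, the right-hand side is at most $-\rho W/2=-4nZ$. So (4.12) yields $R_{k_{i+1}}\ge2nZ$. This argument includes the case $k_{i+1}=k_i$.

Let $k^*$ be the first index with $R_{k^*}\ge2nZ$, and let $J$ be the set of coordinates retired by that iteration. Then (4.9) holds.

*Step 4: the depths are controlled by the steps.* For $k_i\le k<k^*$, we have $\Sigma_k\le0$ and $R_k<2nZ$. A live coordinate satisfies $|z_j|\le z_j/a_j+2Z/a_j^2$. Hence

$$\sum_{j\text{ live}}|z_j(k)|\le2Z\sum_{j=0}^na_j^{-2}+R_k\le6nZ.$$

The part of $f'(x_k)$ corresponding to these coordinates thus has norm at most $\rho+6\gamma nZ\le2\rho$. By Step 2, they form a separate subsystem of (2.6), whose matrix is at least $(\gamma+\lambda_k)I$. Their displacement therefore has norm at most $2\rho b_k$. For $k<k_i$, the same bound was obtained in Step 1. The depth of a coordinate does not exceed its displacement in the step at which it retires, so the lemma follows. □

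### 4.4. Tests based on function values

We can now prove the main result.

**Theorem 2.** *Let $N\ge2$, $L,D>0$ and $\eta\in[0,1]$. Put $\Lambda=\min\{1/\eta,\,N\}$, with $1/0=\infty$. There exist a strongly convex function $f$ of at most $6N+1$ variables satisfying (2.1), and a point $x_0$ whose level set has diameter at most $D$, with the following property. Every $\eta$-admissible Newton trajectory from $x_0$ satisfies*

$$\min_{k\le N}f(x_k)-f^*\ \ge\ \frac{c\,LD^3}{\Lambda^{1/4}\,N^{11/4}\,\ln^{3/2}N}.\tag{4.14}$$

*Moreover, the left-hand side is at least $\frac18(f(x_0)-f^*)$, and the convexity parameter of $f$ satisfies*

$$LD/\gamma\le C\Lambda^{1/4}N^{11/4}\ln^{3/2}N.$$

*Proof.* Use the function (4.5) with

$$n=\Big\lceil\Big(\frac{12N\Lambda}{q^2}\Big)^{1/4}\Big\rceil,\qquad\rho=\frac{\sqrt\Lambda}{nq}.$$

Since $\Lambda\le N$ and $q\ge4$, conditions (4.2) hold. Also,

$$\rho Z^2=400\,n^2q^2\rho^2=400\Lambda.\tag{4.15}$$

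Given an $\eta$-admissible trajectory, let $E$ be the sum of $\frac16d_j^3$ over all retired coordinates of all blocks. We first show that

$$E\le2T\Lambda.\tag{4.16}$$

The function $f(x)-\sum_iV(z^i)$ is $\gamma$-strongly convex and has the same value and gradient at $x_0$ as $f$. It is therefore bounded below by $f(x_0)-2T$. Since $f(x_k)\le f(x_0)$, the sum of all walls is at most $2T$ at every iteration. Hence $E\le2TN$.

Now let $\eta>0$. If a coordinate retires at iteration $k+1$, its wall has zero value and zero derivative at $x_k$, and has value $\frac16d_j^3$ at $x_{k+1}$. All other terms of $f$ are convex. Consequently,

$$E\le\sum_{k<N}\big[f(x_{k+1})-f(x_k)-\langle f'(x_k),h_k\rangle\big]\le\frac{f(x_0)-f(x_N)}\eta\le\frac{2T}\eta.$$

This proves (4.16).

Suppose that $t_k\ge T$ for some $k\le N$. By Hölder's inequality, (4.4) and (4.9), each block provided by Lemma 3 satisfies

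$$\sum_{j\in J}d_j^3\ge\frac{(2nZ)^3}{(2n)^2}=2nZ^3.$$

Thus $E>\frac16mnZ^3$. On the other hand, (4.16) and (4.3) give $E\le32\Lambda mnZ/\rho$. Together these imply $\rho Z^2<192\Lambda$, contradicting (4.15).

Therefore $t_k<T$ for all $k\le N$, and Lemma 2 applies to every iterate. It remains to estimate $T$. The ratio $N\Lambda/q^2$ is bounded below by a positive absolute constant, so $nq\le C(N\Lambda)^{1/4}q^{1/2}$. By (4.3),

$$T\le\frac{48NZ}\rho=960\,N(nq)^{3/2}\Lambda^{-1/4}\le C\,\Lambda^{1/8}N^{11/8}q^{3/4}.$$

All statements now follow from Lemma 2, the identity $LD/\gamma=24T^2$, and rescaling. □

For scheme (2.3) we take $\eta=\frac12$, which gives the bound stated in the introduction. For $\eta=0$, the right-hand side of (4.14) is $cLD^3/(N^3\ln^{3/2}N)$.

### 4.5. Tests based on the new gradient

Adaptive versions of the quadratically regularized Newton method often examine the gradient at the trial point [15, 9, 5]. Consider steps (2.6) satisfying

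$$\alpha_k=1,\qquad\lambda_k>0,\qquad f(x_k)-f(x_{k+1})\ge\frac\eta{\lambda_k}\|f'(x_{k+1})\|^2.\tag{4.17}$$

For convex $f$, the test of [9],

$$\langle f'(x_{k+1}),-h_k\rangle\ge\frac1{4\lambda_k}\|f'(x_{k+1})\|^2,$$

implies (4.17) with $\eta=\frac14$. The Monteiro–Svaiter condition used in [16, 5] is

$$\|f'(x_{k+1})+\lambda_kh_k\|\le\sigma\lambda_k\|h_k\|,\qquad\sigma\le1.$$

Squaring it and using convexity gives (4.17) with $\eta=\frac12$.

**Theorem 3.** *Let $N\ge2$, $L,D>0$ and $\eta\in[1/N,1]$. There exist a strongly convex function $f$ of at most $6N+1$ variables satisfying (2.1), and a point $x_0$ whose level set has diameter at most $D$, with the following property. Every Newton trajectory from $x_0$ obeying (4.17) satisfies*

$$\min_{k\le N}f(x_k)-f^*\ \ge\ \frac{c\,\eta^{1/6}\,LD^3}{N^{8/3}\ln^{4/3}N}.$$

*Proof.* Use the function (4.5) with

$$n=\Big\lceil\Big(\frac{12N}{\eta q^4}\Big)^{1/6}\Big\rceil,\qquad\rho=\frac1{\sqrt\eta\,n^2q^2}.$$

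Then $n\le\lceil N^{1/3}\rceil$ and (4.2) holds, which also gives $\rho\le1$. Moreover, $Z=20\eta^{-1/4}$. Since $b_k\le1/\lambda_k$, summing (4.17) yields

$$\sum_{k<N}b_k\|f'(x_{k+1})\|^2\le\frac{2T}\eta\le\frac{32\,mnZ}{\eta\rho}.\tag{4.18}$$

Suppose that $t_k\ge T$ for some $k\le N$. Consider a block and a set $J$ provided by Lemma 3, and put $J'=\{j\in J:d_j\ge2\}$. The coordinates in $J\setminus J'$ contribute at most $4n\le nZ$ to (4.9). By Hölder's inequality and (4.4),

$$\sum_{j\in J'}d_j^5\ge\frac{(nZ)^5}{(2n)^4}=\frac{nZ^5}{16}.$$

Let $j\in J'$ retire at iteration $k+1$. By (4.6), the corresponding entry of $f'(x_{k+1})$ is at most

$$\rho-\tfrac12d_j^2\le-\tfrac14d_j^2.$$

Lemma 3 also gives $b_k\ge d_j/(2\rho)$. This coordinate therefore contributes at least $d_j^5/(32\rho)$ to the sum in (4.18).

Adding over more than $m/2$ blocks, we see that this sum exceeds $mnZ^5/(2^{10}\rho)$. Hence $\eta Z^4<2^{15}$, which contradicts $\eta Z^4=20^4$.

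Thus $t_k<T$ for all $k\le N$. As before, $nq\le C(N/\eta)^{1/6}q^{1/3}$, and

$$T\le\frac{48NZ}\rho=960\,N\eta^{1/4}(nq)^2\le C\,\eta^{-1/12}N^{4/3}q^{2/3}.$$

The theorem follows from (4.7) and rescaling. □

## 5. Discussion

The table collects the lower bounds on $(f(x_N)-f^*)/(LD^3)$. Each holds for every choice of parameters allowed by the test. In the convex rows, logarithmic factors are omitted.

| Functions | Requirement on the steps | Lower bound |
|---|---|---|
| Star-convex | Scheme (2.3) | $N^{-2}$ |
| Convex | (2.6) and gradient test (4.17), fixed $\eta>0$ | $N^{-8/3}$ |
| Convex | (2.6) and sufficient decrease (2.7), fixed $\eta>0$ | $N^{-11/4}$ |
| Convex | (2.6), iterates in the initial level set | $N^{-3}$ |

On the same convex functions, the accelerated method [18] guarantees $O(LD^3/N^3)$, and the optimal methods [13, 5] guarantee $O(LD^3/N^{7/2})$. Thus the best possible run of (2.3) is slower than both by a power of $N$. Even Newton trajectories that merely stay in the level set cannot reach the optimal rate.

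The same separation holds in terms of $\kappa=LD/\gamma$. For strongly convex functions, the global part of the complexity bound in [19, (6.1)] is $O(\kappa^{1/2})$. Theorem 2 shows that, for large $\kappa$, every run of (2.3) may need at least

$$c\,\frac{\kappa^{4/11}}{\ln^{6/11}\kappa}$$

iterations to reduce the residual by more than a factor of eight. With acceleration, the exponent of $\kappa$ is $1/3$ [18], and its optimal value is $2/7$ [3].

Our results do not determine the best exponent for convex functions. For scheme (2.3), estimate (1.1) and Theorem 2 place it between $2$ and $11/4$. The examples depend on the horizon $N$, and their dimension grows with it. The proofs also rely on exact solution of (2.6), on the bound $\alpha_k\le2$, and on an acceptance condition. They do not cover inexact steps, stronger over-relaxation, or trajectories that leave the initial level set.
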